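# HOW MANY QUERIES DO THE ALTERNATIVES COST AFTER ROBUST SELECTION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A choice among unit directions can be certified to tolerance $\varepsilon$ while the other directions' qualities remain uncertain. Quality is the squared positive cosine with an unknown vector. A recent paper found the worst-case uncertainty $F=F_\varepsilon(\theta)$ when the selected direction is measured and has quality $\theta$. It also showed that reaching interval width $\eta$ can require $\Omega(\min\{m,\varepsilon/\eta^2\})$ further exact linear queries in $m$ unmeasured dimensions. We determine this cost, including its leading constant, in the worst case over histories with $K$ alternatives. Let $0<\varepsilon\le1/2$, fix the failure probability, and let $\min\{m,K\}\to\infty$ and $\eta/F\to0$. If $\theta\in(0,1)$ is supplied, the optimal number of randomized adaptive queries is

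$$(1+o(1))\left(\frac1{\min\{m,K\}}+\frac{\eta^2}{2F^2\log K}\right)^{-1}.$$

Nonadaptive queries attain it. For $m\le K$, we also find the exact asymptotic cost when the selected quality is known only to lie in a fixed interval. The lower bounds use a Gaussian scale mixture against which adaptive queries leave many coordinates as uncertain as a random projection would.

## 1 INTRODUCTION

An auditor who has justified one update may later be asked to describe all the others. The measurements already taken give a range for each alternative. Narrowing those ranges takes new measurements, and the auditor may choose each one using the candidates and every earlier answer. How many are needed?

We work in the model of *What Does Robust Selection Reveal About the Alternatives?* (Anonymous, 2027), which we call the source paper. A unit direction $u$ is scored against a nonzero gradient $g$ by

$$\kappa(u;g)=\frac{[\langle g,u\rangle]_+^2}{\|g\|^2}.\tag{1}$$

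The source paper computes the largest range $F_\varepsilon(\theta)$ that a certified choice can leave for an alternative. By a separate argument, it bounds the cost of randomized refinement from below. It gives no matching upper bound, and it leaves the cost of calibrating the selected quality open.

We show that the deterministic range also sets the randomized cost. In the limit of many candidates and fine precision, $Q$ queries in $m\le K$ dimensions shrink the worst range by the factor

$$\sqrt{2\log K\,(1/Q-1/m)},$$

and adaptive queries cannot lower the required budget to first order. The earlier lower bound therefore misses an unbounded logarithmic factor. The new bound cannot be improved by any constant factor.

The main difficulty is the constant in the adaptive lower bound. An input uniform on a sphere, as used in the source paper, yields only a quarter of the true cost in high dimension. We instead enlarge the variance of a small random set of coordinates. Even complete knowledge of the input does not identify this set, so an adaptive auditor must neglect a fixed fraction of it.

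We then withdraw the exact selected quality. Normalization error and simultaneous estimation error now accumulate in the same intervals. We determine their joint cost for $m\le K$, and find that it changes character when $\varepsilon\log K$ is of order one.

## 2 MODEL: A CERTIFIED CHOICE AND ITS CONTINUATION

Let $u_0$ be the selected unit candidate, let $u_1,\dots,u_K$ be the unit alternatives, and write $\kappa_j(g)=\kappa(u_j;g)$. A query $v$ returns $\langle g,v\rangle$ exactly. A history determines the span $W$ of its queries and the projection $p=P_Wg$. Its compatible gradients form the fiber $(p+W^\perp)\setminus\{0\}$.

Call the history *certified* if $u_0\in W$ and $\max_j\kappa_j-\kappa_0\le\varepsilon$ on the whole fiber. This is anchored robust selection in the source paper's terminology. Throughout, $0<\varepsilon\le1/2$ and logarithms are natural.

**Two results of the source paper.** Put $E=\|p\|^2$, $A=[\langle p,u_0\rangle]_+^2$, $a_j=\langle p,u_j\rangle$ and $d_j=\|P_{W^\perp}u_j\|^2$. By its Proposition 2, a history with $u_0\in W$ is certified exactly when

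$$d_j\le\varepsilon,\qquad \varepsilon[a_j]_+^2\le(A+\varepsilon E)(\varepsilon-d_j)\qquad\text{for all }j.\tag{2}$$

This is the Cauchy–Schwarz condition for $[a_j+\sqrt{d_j}\,t]_+^2\le A+\varepsilon E+\varepsilon t^2$ to hold for all $t\ge0$.

By its Theorem 3, the largest compatible range of an alternative, given $\kappa_0=\theta$, has length

$$F_\varepsilon(\theta)=\max_{\theta\le e\le1}2\sqrt{\varepsilon(\theta+\varepsilon e)(1-e)}=\begin{cases}\theta+\varepsilon,&\theta\le\varepsilon/(1+2\varepsilon),\\[2pt]2\sqrt{\varepsilon(1+\varepsilon)\theta(1-\theta)},&\text{otherwise.}\end{cases}\tag{3}$$

The maximizer is $\bar e=\max\{\theta,(\varepsilon-\theta)/(2\varepsilon)\}$. The first expression shows that $F_\varepsilon$ is concave, so $F_\varepsilon(\theta)\ge\varepsilon(1-\theta)$. Its peak is at $\theta=1/2$.

**The cost of continuing.** After selection, supply a closed interval $I\subseteq[0,1]$ containing $\kappa_0(g)$. A *continuation* makes measurable adaptive queries, using an independent random seed, and returns intervals $I_0,\dots,I_K$. It *succeeds* if every $I_j$ contains $\kappa_j(g)$ and has width at most $\eta$.

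Let $Q_I=Q_I(\varepsilon,K,m,\eta,\alpha)$ be the least query cap with the following property. Every certified history with at most $K$ alternatives and $\dim W^\perp\le m$ has a continuation that succeeds with probability at least $1-\alpha$ on each compatible $g$ with $\kappa_0(g)\in I$.

Supplying $I=\{\theta\}$ with $\theta>0$ also supplies the norm, since $\|g\|^2=A/\theta$.

## 3 AN EXACT ASYMPTOTIC LAW FOR THE COST OF REFINEMENT

**Theorem 1 (Sharp continuation cost).** *Fix $0<\alpha<1$. Let $\varepsilon\in(0,1/2]$, $\theta\in(0,1)$, $K$, $m$ and $\eta>0$ vary in any way such that $N=\min\{m,K\}\to\infty$ and $\eta/F_\varepsilon(\theta)\to0$. Then*

$$Q_{\{\theta\}}=(1+o(1))\left(\frac1N+\frac{\eta^2}{2F_\varepsilon(\theta)^2\log K}\right)^{-1}.\tag{4}$$

*Nonadaptive queries attain the upper bound. If the budget in (4) is multiplied by a fixed factor below one, there are certified two-query histories at which every continuation has worst-case success probability tending to zero.*

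**Proof idea.** For the lower bound, draw $n$ independent Gaussian coordinates. Most have variance one, and a small random set $B$ has a large constant variance $T$. After $fn$ queries, restricted invertibility gives a linear-size set of coordinates on which the unmeasured projection has eigenvalues at least about $1-f$.

This set depends on the input, but it cannot avoid $B$. Even given the entire input, each coordinate belongs to $B$ with at least $T^{-1/2}$ times its prior probability. Now reveal $B$. The posterior is Gaussian, and its covariance on the intersection is at least about $(1-f)/f$ times the identity. This is the noise level of an unbiased random projection. Sparse candidates collect the full factor $\sqrt{2\log K}$ from that noise.

For the upper bound, a short pilot supplies a minimum-norm center, and a second random projection corrects it. An inner product of size $s$ is then estimated with an extra factor $1-|s|$ in its error. That factor offsets the growing slope of the squared score and produces the constant (3). Appendices A–C contain the proofs.

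**What the law says.** When dimension is not the constraint, the cost is $2F^2\log K/\eta^2$. At $\theta=1/2$ this is $2\varepsilon(1+\varepsilon)\log K/\eta^2$. On the low-quality branch it is only $2(\theta+\varepsilon)^2\log K/\eta^2$. The term $1/N$ describes the whole transition to measuring everything.

**Why a spherical input is insufficient.** Suppose $h$ is uniform on the unit sphere of $\mathbb R^n$ and $P$ is a uniformly random projection of rank $Q=fn$, with $0<f<1$ fixed. Then $h-Ph$ has uniform direction and squared norm tending to $1-f$. Its inner products with $K$ unit vectors are at most

$$(1+o_P(1))\sqrt{f(1-f)}\,\sqrt{2\log K/Q}.$$

Since $f(1-f)\le1/4$, these inputs cannot force more than a quarter of the high-dimensional budget.

The same proof gives a sharp constant for ordinary vector recovery.

**Corollary 2 (Uniform recovery).** *Fix $0<\alpha<1$, and let $m\to\infty$ with $Q/m\to f\in(0,1)$. The least $\ell_\infty$ error achievable with probability $1-\alpha$ on every Euclidean unit vector of $\mathbb R^m$, using $Q$ randomized adaptive linear queries, is*

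$$(1+o(1))\sqrt{2\log m\,(1/Q-1/m)}.$$

## 4 FROM A SUPPLIED QUALITY TO THE FULL COST OF CALIBRATION

Suppose now that $I$ has positive length. The choice $I=[0,1]$ supplies no information. Let $z_\alpha$ be the $1-\alpha/2$ quantile of the standard normal distribution.

**Theorem 3 (Sharp cost with calibration).** *Fix $0<\alpha<1$ and a closed interval $I\subseteq[0,1]$ of positive length. Let $\theta$ be the point of $I$ nearest to $1/2$, and put*

$$w=2\sqrt2\,z_\alpha\,\theta(1-\theta),\qquad \Gamma=\frac{w+\sqrt{w^2+8F_\varepsilon(\theta)^2\log K}}2.\tag{5}$$

*Let $\varepsilon\in(0,1/2]$, $K$, $m$ and $\eta>0$ vary so that $m\le K$, $m\to\infty$ and $\eta/F_\varepsilon(\theta)\to0$. Then*

$$Q_I=(1+o(1))\left(\frac1m+\frac{\eta^2}{\Gamma^2}\right)^{-1}.\tag{6}$$

*Nonadaptive queries attain the upper bound.*

**Why this constant?** Suppose an alternative uses a fraction $\lambda=d_j/\varepsilon$ of its permitted residual. By (2), a larger residual forces a smaller measured score, and hence less sensitivity to the norm. The two errors add. With $F=F_\varepsilon(\theta)$, the worst tradeoff is

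$$\Gamma=\max_{0\le\lambda\le1}\Big\{w(1-\lambda)+2F\sqrt{2\log K}\,\sqrt{\lambda(1-\lambda)}\Big\}.\tag{7}$$

The expression is a quadratic form in $(\sqrt{1-\lambda},\sqrt\lambda)$, and (5) is its top eigenvalue.

**The two limiting regimes.** If $\varepsilon\log K\to\infty$, then $\Gamma^2\sim2F^2\log K$ and calibration is free to first order. If $\varepsilon\log K\to0$, then $\Gamma^2\sim w^2$ and normalization accounts for the whole cost. In general,

$$\Gamma^2=w\Gamma+2F^2\log K>w^2+2F^2\log K,$$

so adding the two limiting constants underestimates the joint one.

## 5 THE COMPATIBLE RANGE IS ALSO A THRESHOLD FOR RANDOMIZED AUDITS

When $\theta$ is supplied, width $\eta\ge F_\varepsilon(\theta)$ needs no query. Any fixed relative improvement has unbounded cost.

**Proposition 4 (Coarse precision).** *Fix $0<\gamma<1$ and $0<\alpha<1/2$. Let $0<\theta<1$ and $\eta=\gamma F_\varepsilon(\theta)$. For sufficiently large $\min\{m,K\}$,*

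$$Q_{\{\theta\}}=\Theta(\min\{m,\log K\}),$$

*with constants depending only on $\gamma$ and $\alpha$.*

The proof, in Appendix D, applies the source paper's antipodal argument to a net of residual directions.

## 6 RELATED WORK

**Robust selection.** The model, the predicate (2), the range (3) and the extremal histories adapted in Appendix A.2 come from Anonymous (2027). Its Theorem 7 proves $\Omega(\min\{m,\varepsilon/\eta^2\})$ for small $\eta/\sqrt\varepsilon$, with $K=m$, $\theta=25/64$, $\varepsilon\le1/10$ and $\alpha<1/2$. Its finite-interval bound uses an eigenvalue calculation similar to (7). Our contribution is the matching query analysis.

**Randomized recovery from linear information.** Random linear reconstruction goes back to Mathé (1991). Heinrich (1992) used Gaussian priors to prove an adaptive lower bound of order $\sqrt{\log Q/Q}$ for uniform recovery when $m\ge2Q$. Corollary 2 identifies the constant in the proportional regime. Kunsch & Wnuk (2026a) show that adaptivity helps greatly for coordinate recovery in very high dimension. This is consistent with Theorem 1, which takes the worst case over candidate families. Kunsch & Wnuk (2026b) use mixtures of shifted Gaussians for order-optimal nonadaptive lower bounds.

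**Dimension reduction.** Larsen & Nelson (2017), Alon & Klartag (2017) and Jain (2026) study the optimal order of embedding dimensions and sketch lengths. Burr et al. (2018) find the leading constant for oblivious norm-preserving linear maps. Those models do not include an auditor who knows the directions and chooses exact queries sequentially.

**Adaptive sensing.** The principle that a sequential design overlooks some planted coordinates appears in the noisy sensing bounds of Arias-Castro et al. (2013) and Castro (2014). Price & Woodruff (2013) use a Gaussian background to hide a spike from exact queries. We plant variance, so the posterior becomes exactly Gaussian once the planted set is revealed. We combine this with restricted invertibility (Bourgain & Tzafriri, 1987; Spielman & Srivastava, 2012). Our pilot resembles the Dantzig selector (Candès & Tao, 2007), and its correction is a standard control variate.

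## 7 DISCUSSION AND CONCLUSION

The range left by a certified choice determines the asymptotic worst-case cost of refining all alternatives. Random projections achieve that cost, and sequential design does not improve its leading term. Calibration enters through the explicit tradeoff (7).

The results assume exact measurements and a fixed failure probability. They give no rate of convergence, and particular candidate families can be much cheaper than the worst one. We do not determine the leading constant at fixed $\eta/F<1$, or the calibration law for $m>K$.

## AI USAGE STATEMENT

An AI system produced the results and text. The proofs use no numerical computation and have not been machine-verified.

## A GEOMETRY OF CERTIFIED HISTORIES

We prove Theorems 1 and 3 together. Write $L=\log K$, $F=F_\varepsilon(\theta)$ and $\gamma=\eta/F$. For Theorem 1 set $w=0$, so that $\Gamma=F\sqrt{2L}$. Both theorems assert that the cost is asymptotic to

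$$\bar Q=(1/N+\omega)^{-1},\qquad \omega=\eta^2/\Gamma^2\le\gamma^2/(2L).$$

Here $N=\min\{m,K\}$ and $\bar Q\to\infty$. In Theorem 3, $\theta$ is fixed, so $\varepsilon\le F/(1-\theta)=o(\Gamma)$.

It suffices to prove each limit along a further subsequence of any subsequence. The symbols $o_P$ and $O_P$ are uniform over inputs, candidates and continuations.

### A.1 The slope of an alternative's score

Fix a certified history and scale $g$ to unit norm. Put $\vartheta=\kappa_0(g)$, $e=\|p\|^2\ge\vartheta$ and $r=g-p$. Let $v_j$ be the unit direction of $P_{W^\perp}u_j$, chosen arbitrarily if $d_j=0$. For $r\ne0$, we have $\kappa_j(g)=\phi_j(s_j)$, where

$$s_j=\langle r,v_j\rangle/\|r\|,\qquad t_j=\sqrt{d_j(1-e)},\qquad \phi_j(s)=[a_j+t_js]_+^2.$$

**Lemma 5.** *For each $j\ge0$ and $s\in[-1,1]$, there is $\lambda\in[0,1]$ with*

$$\phi_j(s)\le(\vartheta+\varepsilon)(1-\lambda),\qquad \phi_j'(s)(1-|s|)\le F_\varepsilon(\vartheta)\sqrt{\lambda(1-\lambda)}.$$

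*Moreover, $t_j^2\le F_\varepsilon(\vartheta)$ and $\phi_j'(s)\le3F_\varepsilon(\vartheta)$.*

*Proof.* Set $\lambda_0=d_j/\varepsilon$, $\lambda=\lambda_0(1-|s|)$ and $e'=e+(1-e)|s|\in[\vartheta,1]$. Then $t_j(1-|s|)=\sqrt{\varepsilon\lambda(1-e')}$. By (2) and Cauchy–Schwarz,

$$\begin{aligned}[a_j+t_js]_+&\le\sqrt{(\vartheta+\varepsilon e)(1-\lambda_0)}+\sqrt{\varepsilon(1-e)|s|\cdot\lambda_0|s|}\\&\le\sqrt{(\vartheta+\varepsilon e')(1-\lambda)}.\end{aligned}$$

Squaring gives the first claim. Multiplying by $2t_j(1-|s|)$ and using (3) gives the second. Finally, $t_j^2\le\varepsilon(1-\vartheta)\le F_\varepsilon(\vartheta)$ and $\phi_j'(s)\le\phi_j'(0)+2t_j^2$. ∎

### A.2 Histories with prescribed residual directions

Let $\mathcal V$ be a finite set of unit vectors in $\mathbb R^n$, and add two orthonormal axes $\mathbf e_0,\mathbf e_*$. For $\varepsilon\le\lambda\le1/2$, put

$$e=\bar e,\qquad x=\sqrt{(\theta+\varepsilon e)(1-\lambda)},\qquad d=\varepsilon\lambda,\qquad t=\sqrt{d(1-e)}.$$

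Define the selected candidate and one alternative for each $v\in\mathcal V$ by

$$u_0=\sqrt{\theta/e}\,\mathbf e_0+\sqrt{1-\theta/e}\,\mathbf e_*,\qquad u_v=\frac x{\sqrt e}\mathbf e_0+\sqrt{1-d-x^2/e}\,\mathbf e_*+\sqrt d\,v.\tag{8}$$

These are well-defined unit vectors because $d+x^2/e\le1+\varepsilon-\lambda\le1$.

The responses $(\sqrt e,0)$ to the queries $\mathbf e_0,\mathbf e_*$ satisfy (2), with equality in its second condition. A selector that stops when (2) holds, and otherwise measures everything, is valid on all inputs and produces this history.

The definition of $\bar e$ gives $\theta+\varepsilon e\ge\varepsilon(1-e)$. Together with (3), this yields

$$x\ge t>0,\qquad 2xt=F\sqrt{\lambda(1-\lambda)},\qquad x^2(1-e)\ge(1-\lambda)\theta(1-\theta).\tag{9}$$

## B PROOF OF THE UPPER BOUNDS

### B.1 One random projection

Let $K\to\infty$, $q\to\infty$ and $\limsup q/n<1$. Put $\sigma^2=1/q-1/n$. For a uniformly random rank-$q$ projection $P$ and a fixed unit vector $h\in\mathbb R^n$,

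$$Ph=\psi h+\sqrt{\psi(1-\psi)}\,U.$$

Here $\psi=\|Ph\|^2$ has law $\mathrm{Beta}(q/2,(n-q)/2)$, and $U$ is independent and uniform on the unit sphere of $h^\perp$. Put $\zeta=(n/q)\psi-1$. Writing $\psi$ as a ratio of chi-square variables gives

$$\frac{\zeta}{\sqrt2\,\sigma}\Rightarrow\text{standard normal},\qquad \frac{n^2}{q^2}\psi(1-\psi)=(1+o_P(1))\,n\sigma^2.\tag{10}$$

For unit $v$, the spherical tail bound is $\Pr\{|\langle U,v\rangle|>a\}\le2\exp(-(n-1)a^2/2)$. A union bound therefore gives, simultaneously for any $K$ fixed vectors,

$$\big|\langle \tfrac nqPh-h,v_j\rangle\big|\le(1+o_P(1))\,\sigma\sqrt{2L}\,\|v_j\|.\tag{11}$$

For a single fixed unit vector, the left side is $O_P(\sigma)$.

### B.2 A decoder that improves on large inner products

**Lemma 6.** *Suppose also that $L=o(q)$, and let $v_1,\dots,v_K$ be unit vectors. From $(1+o(1))q$ nonadaptive queries to any $r\in\mathbb R^n$, one can compute $\hat r$ such that, for all $j$ simultaneously,*

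$$|\langle\hat r-r,v_j\rangle|\le\sigma\sqrt{2L}\,\big(\|r\|-|\langle r,v_j\rangle|+o_P(1)\|r\|\big).$$

*Proof.* Measure $P_0r$ and $Pr$, where $P_0,P$ are independent random projections of ranks $q_0=\lceil\sqrt{qL}\rceil$ and $q$. Put

$$y=\frac n{q_0}P_0r,\qquad \tau=\frac{2\sqrt{nL}}{q_0}\|P_0r\|.$$

Let $c$ be the minimum-norm point of the closed convex set

$$\mathcal C=\{c':\max_j|\langle c'-y,v_j\rangle|\le\tau\}.$$

Return $\hat r=c+(n/q)P(r-c)$.

The procedure is exact at $r=0$ and is homogeneous, so assume $\|r\|=1$. By (10), $\tau=(2+o_P(1))\sqrt{L/q_0}=o_P(1)$. By (11), $r\in\mathcal C$ with probability tending to one. On this event, minimality gives $\langle c,r-c\rangle\ge0$. Hence

$$\|r-c\|^2\le1-\|c\|^2,\qquad |\langle r-c,v_j\rangle|\le2\tau.$$

Condition on $P_0$, and let $\beta_j=\langle v_j,c\rangle/\|c\|$, with $\beta_j=0$ if $c=0$. Apply (11) to the direction of $r-c$ and the components of the $v_j$ orthogonal to $c$. Apply the single-vector bound to the direction of $c$. This gives

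$$|\langle\hat r-r,v_j\rangle|\le(1+o_P(1))\,\sigma\sqrt{2L}\sqrt{(1-\|c\|^2)(1-\beta_j^2)}+O_P(\sigma).$$

The last square root is at most $1-\|c\||\beta_j|\le1-|\langle r,v_j\rangle|+2\tau$. Since $L\to\infty$, the lemma follows. ∎

### B.3 Intervals and the query budget

Take $n=N$, padding with zero coordinates if necessary. If $K<m$ in Theorem 1, apply Lemma 6 to the projection of $r$ onto the span of the $v_j$. This preserves the inner products and does not increase the norm.

Estimate $\kappa_j$ by

$$\hat\kappa_j=\frac{[a_j+\sqrt{d_j}\langle\hat r,v_j\rangle]_+^2}{\widehat{\|g\|^2}}.$$

In Theorem 1 the denominator is the known value $A/\theta$, and we set $\zeta=0$. In Theorem 3 it is $\|p\|^2+(n/q)\|Pr\|^2$. The estimates are exact if $r=0$.

Otherwise, use the normalization of Appendix A.1. Then $\hat\kappa_j=\phi_j(\hat s_j)/(1+(1-e)\zeta)$, where $\hat s_j=\langle\hat r,v_j\rangle/\|r\|$. Since $\phi_j'$ is $2t_j^2$-Lipschitz, for $|\zeta|<1$ we have

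$$|\hat\kappa_j-\kappa_j|\le\frac{\phi_j(s_j)(1-e)|\zeta|+\phi_j'(s_j)|\hat s_j-s_j|+t_j^2|\hat s_j-s_j|^2}{1-|\zeta|}.$$

Fix $\delta'>0$. By (10), the event $|\zeta|\le(1+\delta')\sqrt2z_\alpha\sigma$ has limiting probability strictly greater than $1-\alpha$. Every $\vartheta\in I$ satisfies $F_\varepsilon(\vartheta)\le F$ and $\vartheta(1-\vartheta)\le\theta(1-\theta)$. Also $\sigma\sqrt L\to0$. On that event, Lemmas 5 and 6 give numbers $\lambda_j\in[0,1]$ with

$$2|\hat\kappa_j-\kappa_j|\le(1+\delta')\sigma\Big[w(1-\lambda_j)+2F\sqrt{2L}\sqrt{\lambda_j(1-\lambda_j)}\Big]+o_P(\sigma\Gamma).$$

In Theorem 3, the remainder includes $O(\sigma\varepsilon)$. By (7), intervals of any fixed multiple greater than one of $\sigma\Gamma$ eventually succeed with probability at least $1-\alpha$.

Now fix $\delta>0$. If $N\le(1+2\delta)\bar Q$, measure all $N$ directions, which determines every quality. Otherwise take $q=\lceil(1+\delta)\bar Q\rceil$. Then $\limsup q/N<1$ and

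$$\omega\bar Q=1-\bar Q/N\ge2\delta/(1+2\delta).$$

Thus $L\le\gamma^2/(2\omega)=o(q)$, as Lemma 6 requires. Also $\sigma^2\le\omega/(1+\delta)$, so $\eta\ge\sqrt{1+\delta}\,\sigma\Gamma$. Letting $\delta\downarrow0$ proves both upper bounds.

## C PROOF OF THE LOWER BOUNDS

### C.1 Reduction to a proportional number of queries

In Theorem 3 we may assume that $\theta$ is interior to $I$. Indeed, by concavity, moving to $\theta'$ multiplies $F$ and $w$ by at least $\min\{\theta'/\theta,(1-\theta')/(1-\theta)\}$. The same holds for $\Gamma$, and this factor can be made arbitrarily close to one.

Fix $0<\delta_0<1$ and set

$$Q=\lfloor(1-\delta_0)\bar Q\rfloor,\qquad n=\min\{N,\lceil2Q/\delta_0\rceil\},\qquad \sigma^2=1/Q-1/n.$$

The ratio $Q/n$ stays away from zero and one. For either value of $n$,

$$\sigma^2\ge\omega+\delta_0/(2Q)\ge(1+\delta_0/2)\omega.$$

Use at most $K'=\min\{K,\max\{n,\lceil\exp(\gamma n)\rceil\}\}$ alternatives. If $K'=K$, then $\sigma\Gamma\ge\sqrt{1+\delta_0/2}\,\eta$. Otherwise, with $\Gamma$ evaluated at $K'$,

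$$\sigma^2\Gamma^2\ge\frac{\delta_0}{2n}\cdot2F^2\gamma n=\frac{\delta_0\eta^2}{\gamma}\gg\eta^2.$$

Rename $K'$ as $K$ and pass to a subsequence. For some fixed $\delta>0$, we now have

$$n\le K,\qquad L=o(n),\qquad Q/n\to f\in(0,1),\qquad \eta\le(1-\delta)\sigma\Gamma.\tag{12}$$

In particular, $n\sigma^2\to(1-f)/f$. Put $\pi_n=1/\log(n/L)$. Then $\pi_n\to0$ and $\pi_n\ge1/\log n$.

### C.2 A sparse candidate family

For $J\subseteq[n]$, write $\mathcal V_J$ for the members of $\mathcal V$ supported in $J$. We use the Gaussian Poincaré bound that the variance of a Gaussian maximum is at most the largest individual variance.

**Lemma 7.** *Along a subsequence, there are families $\mathcal V\subset\mathbb R^n$ of at most $K$ unit vectors with the following property. For each fixed $a>0$, uniformly over $|J|\ge a\pi_nn$, a standard Gaussian vector $Z$ satisfies*

$$\mathbb E\max_{v\in\mathcal V_J}\langle Z,v\rangle\ge(1-o(1))\sqrt{2L}.$$

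*If $K=n$, one may take the coordinate basis.*

*Proof.* Assume $L/\log n\to\rho\in[1,\infty]$. Each vector will be the normalized indicator of a $k$-set, where $L/k\to\infty$.

Fix $0<\iota<1$, and call coordinate $i$ *large* if $Z_i\ge\sqrt{2(1-\iota)L/k}$. This has probability

$$p_n=\exp\big(-(1-\iota+o(1))L/k\big).$$

It suffices to find, with probability tending to one, a member of $\mathcal V_J$ whose support is entirely large. The maximum is then at least $\sqrt{2(1-\iota)L}$, and its variance is at most one.

*Case $\rho\in\{1,\infty\}$.* Use all $k$-sets, where $k\le n/2$ is maximal with $\binom nk\le K$. Then $1\le k\le L/\log2=o(n)$. We have $k\log(n/k)\sim L$. For $\rho=1$, this holds because eventually $k=1$. For $\rho=\infty$, it follows from $L-\log n\le\log\binom nk\le L$.

The number of large coordinates in $J$ is binomial, with mean at least

$$a\pi_n\,k\,(n/k)^{\iota-o(1)}\gg k.$$

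It therefore exceeds $k$ with probability tending to one.

*Case $1<\rho<\infty$.* Fix an integer $k>\rho$, and let $b=\lfloor(K/n)^{1/(k-1)}\rfloor$. Then $\log b/\log n$ has a limit in $(0,1)$. Form $\lfloor n/b\rfloor$ disjoint blocks of size $b$, and use all $k$-sets within a block. There are at most $nb^{k-1}\le K$ such sets.

At least $a\pi_nn/(3b)$ blocks contain at least $a\pi_nb/2$ points of $J$. Splitting these points into $k$ nearly equal groups shows that each such block has $k$ large points of $J$ with probability at least $n^{-o(1)}\min\{1,(bp_n)^k\}$. The blocks are independent. Their success probabilities sum to at least $n^{-o(1)}\min\{n/b,K^\iota\}\to\infty$. ∎

### C.3 The posterior under adaptive queries

Orthogonalize and pad the continuation so that it makes exactly $Q$ orthonormal queries in $\mathbb R^n$. Extend it measurably to responses outside its promise.

We use a standard property of adaptive coordinates. Suppose each vector of an orthonormal basis is chosen measurably from the input's preceding coordinates. The resulting coordinate map is a bijection preserving uniform measure on every centered sphere, and hence Lebesgue measure. This follows by induction, since conditioning a uniform sphere on one coordinate leaves a uniform sphere in the orthogonal complement. In particular, the posterior of a prior with a density is its normalized restriction to the observed affine fiber.

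**The prior.** Fix $T>1$. Put each coordinate in $B$ independently with probability $\pi_n$. Let $D$ be diagonal, with entries $T$ on $B$ and $1$ elsewhere. Set

$$X=\sqrt S\,D^{1/2}Z,$$

where $Z$ is standard Gaussian and $S>0$ is a scale specified later. The variables $B,S,Z$ and the seed are independent.

Run the continuation on $X$. Let $\mathcal G$ be generated by the seed, the responses and $B$. Let the columns of $V$ be an orthonormal basis of the unmeasured space $\mathcal N$. Then

$$X=\mu+\sqrt S\,\xi,\qquad \Sigma=V(V^\top D^{-1}V)^{-1}V^\top\preceq T\,\mathrm{Id}.\tag{13}$$

Here $\mu$ minimizes $y^\top D^{-1}y$ on the observed fiber. Given $(\mathcal G,S)$, the vector $\xi$ is centered Gaussian with covariance $\Sigma$. Both $\mu$ and $\Sigma$ are $\mathcal G$-measurable. Put $Y_v=\langle\xi,v\rangle/\sqrt n$.

**Lemma 8 (Noise that survives adaptivity).** *For every $\iota>0$ there is a constant $T$ such that, for every continuation and every law of $S$,*

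$$\Pr\Big\{\max_{v\in\mathcal V_B}Y_v\le(1-\iota)\sigma\sqrt{2L}\Big\}\to0.$$

*Proof.* We use this case of Spielman & Srivastava (2012, Theorem 2). If $\Pi$ is an orthogonal projection of rank $k$ in $\mathbb R^n$ and $0<c<1$, some $J_0\subseteq[n]$ satisfies

$$|J_0|\ge\lfloor c^2k\rfloor,\qquad \Pi_{J_0J_0}\succeq(1-c)^2(k/n)\,\mathrm{Id}.$$

Apply it to $\Pi=VV^\top$, taking the first admissible set in a fixed order. Then $J_0$ depends only on $X$ and the seed. Let $J=J_0\cap B$.

Let $\varphi_a$ denote the centered normal density of variance $a$. Pointwise, $\varphi_S\le\sqrt T\,\varphi_{ST}$. Given $X$, $S$ and the seed, the events $i\in B$ are independent, with probabilities

$$\frac{\pi_n\varphi_{ST}(X_i)}{\pi_n\varphi_{ST}(X_i)+(1-\pi_n)\varphi_S(X_i)}\ge\frac{\pi_n}{\sqrt T}.$$

Thus $|J|\ge a\pi_nn$ with probability tending to one, where $a=c^2(1-f)/(2\sqrt T)$.

Let $V_J$ consist of the rows of $V$ indexed by $J$. Put $\beta=1-1/T$ and $b=(1-c)^2(1-Q/n)$. Since $J\subseteq B$, we have $V^\top D^{-1}V\preceq\mathrm{Id}-\beta V_J^\top V_J$. Consequently,

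$$\Sigma_{JJ}\succeq V_J(\mathrm{Id}-\beta V_J^\top V_J)^{-1}V_J^\top=\Pi_{JJ}(\mathrm{Id}-\beta\Pi_{JJ})^{-1}\succeq\frac b{1-\beta b}\,\mathrm{Id}.$$

Choose $c$ small and $T$ large. The last coefficient is then eventually at least $(1-\iota/2)^2n\sigma^2$.

Given $\mathcal G$, the law of $\xi_J$ is therefore that of white noise of this variance plus an independent centered Gaussian. When $|J|\ge a\pi_nn$, Jensen's inequality and Lemma 7 give

$$\mathbb E\Big[\max_{v\in\mathcal V_J}Y_v\,\Big|\,\mathcal G\Big]\ge(1-\iota/2-o(1))\,\sigma\sqrt{2L}.$$

The conditional variance is at most $T/n=o(\sigma^2L)$. Chebyshev's inequality finishes the proof. ∎

**Directions that affect only the norm.** Let $n_1=\lceil2\pi_nn\rceil$ and $n_0=n-Q-n_1$. The event $\Omega=\{|B|\le n_1\}$ has probability tending to one.

On $\Omega$, choose a $\mathcal G$-measurable $n_0$-dimensional subspace $\mathcal N_0\subseteq\mathcal N$ whose vectors vanish on $B$. Let $\mathcal N_1$ be its orthogonal complement in $\mathcal N$. The matrix $D^{-1}$ is the identity on $\mathcal N_0$. Hence the corresponding parts $\xi_0,\xi_1$ of $\xi$ are conditionally independent, and $\xi_0$ is standard Gaussian on $\mathcal N_0$. The vector $Y=(Y_v)_{v\in\mathcal V_B}$ does not involve $\xi_0$.

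### C.4 A box must accommodate both errors

**Lemma 9.** *Let $Y$ be a centered Gaussian vector and $\nu$ an independent real variable. For any vector $c$, any $a\ge0$ and any real $b$,*

$$\Pr\{\|Y+\nu\mathbf1-c\|_\infty\le a\}\le\Pr\{\max_vY_v\le b\}+\sup_y\Pr\{|\nu-y|\le a-b\}.$$

*Proof.* The function $G(c)=\Pr\{\|Y-c\|_\infty\le a\}$ is even. It is log-concave because marginals of log-concave functions are log-concave (Prékopa, 1973).

Let $p_0=\Pr\{\max Y_v\le b\}$. Suppose $y_1\ge y_2$ both satisfy $G(c-y_i\mathbf1)>p_0$. Evenness and log-concavity give $G(-\frac{y_1-y_2}2\mathbf1)>p_0$. Hence

$$\Pr\{\max Y_v\le a-(y_1-y_2)/2\}>p_0,$$

which forces $y_1-y_2<2(a-b)$. The set of such $y$ is thus empty or lies in an interval of length $2(a-b)$. Integrate over $\nu$. ∎

Use the history (8) with the family of Lemma 7. For a deterministic $R=(1+o(1))n$, take

$$g=\sqrt e\,\mathbf e_0+\sqrt{(1-e)/R}\,X.$$

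Each further query to $g$ reduces to one query to $X$, and

$$\kappa_v(g)=\frac{[x+t\langle X,v\rangle/\sqrt R]_+^2}{1+(1-e)(\|X\|^2/R-1)}.\tag{14}$$

In both applications, $S=1+o_P(1)$. Gaussian tail bounds show that $\max_v|\langle X,v\rangle|$ and $\max_v|\langle\xi,v\rangle|$ are $O_P(\sqrt L)$. Since $L=o(n)$ and $t\le x$, the numerator of (14) equals, uniformly in $v$,

$$m_v+2xtY_v+o_P(xt\sigma\sqrt L).\tag{15}$$

Here $m_v=x^2+2xt\langle\mu,v\rangle/\sqrt R=x^2(1+o_P(1))$ is $\mathcal G$-measurable.

### C.5 Supplied quality

Take $S=1$ and $\lambda=1/2$, so that $2xt=F/2$. Choose $T$ from Lemma 8 with $\iota=\delta/4$.

Let $\mathcal E$ be the event that $\Omega$ holds and, for every $v\in\mathcal V_B$, the numerator of (14) is within $\eta/2$ of the reported midpoint. By (12) and (15), outside an event of vanishing probability, $\mathcal E$ implies

$$\|Y-c\|_\infty\le(1-\delta/2)\sigma\sqrt{2L}$$

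for a $\mathcal G$-measurable vector $c$. Apply Lemma 9 conditionally on $\mathcal G$, with $\nu=0$ and $b=(1-\delta/4)\sigma\sqrt{2L}$. Lemma 8 then gives $\Pr(\mathcal E)\to0$.

It remains to impose the exact norm. The variable $\|X\|^2$ has mean $(1+o(1))n$ and variance $O(n)$. By Chebyshev's inequality, its density restricted to $\Omega$ is at least $c_0/\sqrt n$ at some $R=(1+o(1))n$, for a constant $c_0>0$. Use this $R$, which does not depend on the continuation.

Define $\Pr_R$ by restricting the joint density of $(B,X)$ to $\Omega$ and the sphere $\|X\|^2=R$, and normalizing. The seed stays independent. Every input under $\Pr_R$ has $\|g\|=1$ and $\kappa_0(g)=\theta$, so success implies $\mathcal E$.

Fix the seed and $B$. Use adaptive coordinates consisting of the queries, a basis of $\mathcal N_1$, and a basis of $\mathcal N_0$, in that order. Let $X'$ denote the first $n-n_0$ coordinates. The density factors into a function of $X'$ and a standard Gaussian density in the last $n_0$ coordinates. The event $\mathcal E$ depends only on $X'$.

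The coordinate map preserves surface measure. Integrating out the last coordinates on the sphere therefore gives

$$\Pr\nolimits_R(\mathcal E)=\frac{\mathbb E[\mathbf1_{\mathcal E}\,\chi_{n_0}(R-\|X'\|^2)]}{\mathbb E[\mathbf1_\Omega\,\chi_{n_0}(R-\|X'\|^2)]},$$

where $\chi_{n_0}$ is the chi-square density. The denominator is the restricted density at $R$, so it is at least $c_0/\sqrt n$. Also $\sup\chi_{n_0}=O(n^{-1/2})$. Hence $\Pr_R(\mathcal E)=O(\Pr(\mathcal E))\to0$.

The prior is independent of the seed, so some fixed input has success probability at most this average. This proves Theorem 1. ∎

**Proof of Corollary 2.** Take $K=n=m$ and the coordinate basis. The argument just given, with the numerator of (14) replaced by $\langle X,v\rangle/\sqrt R$, excludes error $(1-\delta)\sigma\sqrt{2L}$ for every fixed $\delta>0$. Lemma 6, with $q=(1-o(1))Q$, gives the matching upper bound. ∎

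### C.6 Unknown quality

Take $R=n$ and $\ell=\lceil\sqrt n\rceil$, and let $\ell/S$ have law $\chi^2_\ell$. Choose $T$ from Lemma 8 with $\iota=\delta/2$. Then $\kappa_0(g)\to\theta$ in probability, so the promise $\kappa_0(g)\in I$ fails with probability $o(1)$. We work on $\Omega$.

**The posterior of the norm.** Put $M=\mu^\top D^{-1}\mu$. Integration over the observed fiber shows that the likelihood of $S$ is proportional to $S^{-Q/2}\exp(-M/(2S))$. Thus, given $\mathcal G$, the variable $C=(\ell+M)/S$ has law $\chi^2_{\ell+Q}$ and is independent of $\xi$.

Set $\hat S=(\ell+M)/(\ell+Q)$. Then $\hat S=1+o_P(1)$ and $S-\hat S=O_P(n^{-1/2})$. Since $D^{-1}\mu\perp\mathcal N$,

$$\|X\|^2=M+S\|\xi_0\|^2+S\Delta,\qquad \Delta=\xi_1^\top D^{-1}\xi_1+(T-1)\sum_{i\in B}Z_i^2.$$

The first term of $\Delta$ has law $\chi^2_{n_1}$. The sum over $B$ has mean $\pi_nn$ and variance at most $3\pi_nn$. Put $\bar\Delta=n_1+(T-1)\pi_nn$. Because $\pi_n\to0$,

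$$S\Delta=\hat S\bar\Delta+O_P(\sqrt{\pi_nn})=\hat S\bar\Delta+o_P(\sqrt n).$$

It follows that

$$\frac{\|X\|^2}n=\frac{M+\hat S(n_0+\bar\Delta)}n+\nu+o_P(\sigma),\qquad \nu=\frac{n_0}n\left(\frac{\|\xi_0\|^2/n_0}{C/(\ell+Q)}-1\right).\tag{16}$$

The first term on the right is $\mathcal G$-measurable and equals $1+o_P(1)$. Given $\mathcal G$, the variable $\nu$ is independent of $Y$, and its law does not depend on $\mathcal G$. The central limit theorem gives $\sqrt n\,\nu$ a centered normal limit with variance

$$(1-f)^2\left(\frac2{1-f}+\frac2f\right)=\frac{2(1-f)}f.$$

Thus $\nu/(\sqrt2\sigma)$ converges in law to a standard normal variable $Z_0$.

**Adding the errors.** Put $\beta=x^2(1-e)$. By (9), $\beta\ge\theta(1-\theta)/2$. Substituting (15) and (16) into (14) gives, uniformly over $v\in\mathcal V_B$,

$$\kappa_v(g)=\bar\kappa_v+2xtY_v-\beta\nu+o_P(\sigma\Gamma),\tag{17}$$

where $\bar\kappa_v$ is $\mathcal G$-measurable.

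The maximizer in (7) lies in $[0,1/2]$. Take $\lambda$ to be the larger of that maximizer and $\varepsilon$. This loses at most $w\varepsilon=o(\Gamma)$, so (9) gives

$$(1-o(1))\Gamma\le2\sqrt2z_\alpha\beta+4xt\sqrt{2L}.$$

By (12) and (17), success implies, outside an event of vanishing probability,

$$\|2xtY-\beta\nu\mathbf1-c\|_\infty\le(1-\delta/2)\,\sigma\big(\sqrt2z_\alpha\beta+2xt\sqrt{2L}\big)$$

for a $\mathcal G$-measurable $c$.

Apply Lemma 9 conditionally, with $b=(1-\delta/2)\,2xt\,\sigma\sqrt{2L}$, and average. Its first term vanishes by Lemma 8. For its second term, the distribution function of $\nu/(\sqrt2\sigma)$ converges uniformly to that of $Z_0$. Therefore

$$\limsup\Pr\{\text{success}\}\le\Pr\{|Z_0|\le(1-\delta/2)z_\alpha\}<1-\alpha.$$

A valid continuation would have average success at least $1-\alpha-o(1)$. This proves Theorem 3. ∎

## D PROOF OF THE COARSE-PRECISION BOUND

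Theorem 1 holds along every admissible sequence. Hence there are $\gamma_0$ and $N_0$, depending only on $\alpha$, such that $Q_{\{\theta\}}\le2\bar Q$ whenever $\eta/F\le\gamma_0$ and $N\ge N_0$. The cost is nonincreasing in $\eta$ and is at most $m$. This gives the upper bound in Proposition 4.

For the lower bound, choose $\delta>0$ with $\sqrt{1-\delta}-\delta>\gamma$, and put

$$n=\min\{m,\lfloor L/\log(3/\delta)\rfloor\}.$$

The unit sphere of $\mathbb R^n$ has a $\delta$-net $\mathcal V$ of size at most $(3/\delta)^n\le K$. Use (8) with $\lambda=1/2$, and let $g=\sqrt e\,\mathbf e_0+\sqrt{1-e}\,h$ with $h$ uniform on that sphere.

After $Q<n$ orthonormal queries, write $h=h'+h''$ for the measured and unmeasured parts. Then $\mathbb E\|h'\|^2=Q/n$, and the posterior of $h''$ is symmetric.

Suppose $\|h'\|^2\le\delta$. A net point within $\delta$ of $h''/\|h''\|$ has inner product above $\gamma$ with $h'+h''$ and below $-\gamma$ with $h'-h''$. Its two qualities differ by more than $4xt\gamma=\eta$. The continuation can thus succeed on at most one member of each such pair.

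Markov's inequality bounds its average success by $1/2+Q/(2\delta n)$. Hence $Q\ge(1-2\alpha)\delta n$, which also holds trivially when $Q\ge n$. ∎
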